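# A short proof of the graph contraction theorem for Pareto fronts under partial order constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the expression of a gene to many environments leads to a linear multi-objective problem in which each of $N$ partially ordered variables is either maximized or minimized. Nghe, Mulder and Tans described its Pareto front by edge contractions of a coloured Hasse diagram, and stated that its $N_P$ faces can be listed in time $O(N^4N_P)$. We derive both results from one certificate of optimality. The contraction theorem becomes a circle of three elementary inclusions. The faces correspond to triangular partitions of a fixed bipartite graph into complete bipartite blocks, which a greedy procedure lists without repetition within the stated time. This procedure replaces the published edge freezing rule, which we show can stall or return sets that are not faces.

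## 1. Introduction

A gene that is useful in one environment may be a burden in another. If the network regulating it responds monotonically to its inputs, its expression levels in the different environments obey a partial order. Selection pushes some levels up and others down, and the best attainable compromises form a Pareto front. This model is due to Nghe et al. (2018), and it was tested experimentally by Kogenaru et al. (2020).

The main result of Nghe et al. (2018) has two parts. The first says that recursive edge contractions produce exactly the Pareto front. Its proof compares the Pareto set of each diagram with those of its children, and must show that taking Pareto sets commutes with the unions that arise. Here we characterize optimality once, in terms of the original order. No Pareto set of an intermediate diagram is then needed.

The second part says that the faces of the front can be listed, once each, in time $O(N^4N_P)$. The edge freezing rule proposed for this purpose does not have the claimed property. We prove the same guarantee, with the same bound, for a rule that only deletes vertices from a fixed graph. This proof is somewhat longer than the invalid argument it replaces, and we know of no other proof of the bound.

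Several ingredients come from earlier work. The perturbation and the chain of inequalities in Appendix A have counterparts in Nghe et al. (2018). Describing faces of an order polytope by partitions goes back to Geissinger (1981) and Stanley (1986). Our certificate parallels the description of bounded cells in tropical convexity, where every variable occurs in a tight constraint (Develin and Sturmfels, 2004, Corollary 12 and Lemma 22). The branching scheme is that of Murty (1968) and Lawler (1972). Forbidding earlier choices is the idea behind frozen edges, and also behind sleep sets (Godefroid, 1996). No result of these papers is assumed below.

Section 2 fixes the notation. Section 3 gives the two algorithms and states the theorems. Section 4 bounds the running time, and section 5 contains two counterexamples to edge freezing. The correctness proofs and the pseudo-code are in the appendices.

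## 2. Notations and formulation of the problem

### 2.1. Objectives and Pareto optimality

The variables $x_1,\dots,x_N\in[0,1]$ are subject to constraints of the form $x_i\le x_j$. We add the constants $x_0=0$ and $x_{N+1}=1$, and reserve the word *variable* for the indexes $1,\dots,N$. Write $i\sqsubseteq j$ for the reflexive and transitive relation generated by the constraints and by $0\sqsubseteq i\sqsubseteq N+1$. Cyclic constraints are allowed.

Each variable is either *ascending* (maximized) or *descending* (minimized). We count the index $0$ as ascending and the index $N+1$ as descending. We write $y\succeq x$ if $y_a\ge x_a$ for all ascending $a$ and $y_d\le x_d$ for all descending $d$.

Let $\Omega_{\mathcal H}$ be the feasible set. The *Pareto front* $Par(\Omega_{\mathcal H})$ consists of the feasible $x$ such that every feasible $y\succeq x$ equals $x$. A *face* is a maximal convex subset of the front, and $N_P$ is the number of faces.

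### 2.2. Graph representation

***Diagrams*** — The vertices of the initial diagram $\mathcal H$ are the classes of the equivalence relation $i\sqsubseteq j\sqsubseteq i$. Distinct vertices $V$ and $W$ are joined by an edge, with $W$ as its upper end, when $i\sqsubseteq j$ for some $i\in V$ and $j\in W$. All indexes in a vertex $V$ share a value $x_V$, and the edge stands for $x_V\le x_W$. In this way any diagram $\mathcal H'$ defines a polytope $\Omega_{\mathcal H'}$.

***Colours*** — A vertex containing $0$ or $N+1$ is a *boundary vertex*. Any other vertex is *ascending* or *descending* if all its variables are, and is a *trade-off vertex* otherwise. We call boundary and trade-off vertices *settled*. An ascending vertex *aims at* its upper neighbours, and a descending vertex at its lower neighbours. An unsettled vertex is *extremal* if it aims at no vertex of its own colour.

***Conflicts*** — A *conflict* is a pair of indexes $(a,d)$ with $a$ ascending, $d$ descending and $a\sqsubseteq d$. The two indexes need not be consecutive in the order. The conflict is *tight* at $x$ if $x_a=x_d$. Our certificate of optimality is membership of the set

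$$L=\{x\in\Omega_{\mathcal H}:\ \text{every variable belongs to a conflict that is tight at }x\}.$$

## 3. Resolution of the problem

### 3.1. Graph contraction algorithm

A diagram is *terminal* if all its vertices are settled. Starting from $\mathcal H$, the algorithm of Nghe et al. (2018) treats each non-terminal diagram as follows.

1. Take its transitive reduction.
2. Choose an extremal vertex $V$.
3. For each $W$ at which $V$ aims, form a child diagram by merging $V$ and $W$.

A highest ascending or lowest descending vertex is extremal, so step 2 is possible. The vertex $V$ lies on a path between the two boundary vertices, so there is at least one child. Reduction does not change the polytope. Contracting an edge of a reduced diagram creates no cycle, and adds the equation $x_V=x_W$. Each contraction removes a vertex, so the process ends with terminal diagrams $\mathcal H_1,\dots,\mathcal H_T$.

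**Theorem 1.** *For every choice of extremal vertices,*

$$Par(\Omega_{\mathcal H})=\bigcup_{t=1}^T\Omega_{\mathcal H_t}=L.$$

The proof is in Appendix A.

### 3.2. Improved algorithm

The union in Theorem 1 may be redundant. To list only the faces, we build their trade-off vertices one whole vertex at a time.

***Conflict graph*** — Let $G$ be the bipartite graph on $\{1,\dots,N\}$ whose edges are the conflicts between variables. For a set $R$ of variables, $R^+$ and $R^-$ denote its ascending and descending parts, and $\Gamma_R(a)$ is the set of neighbours of $a$ in $R$. We call $R$ *admissible* if each of its elements has a neighbour in $R$. The set $R_0$ of non-isolated vertices of $G$ is admissible.

Let $K$ be the set of $x\in[0,1]^N$ that satisfy $x_a\le x_d$ on every edge $(a,d)$ of $G$, equal $1$ on isolated ascending vertices, and equal $0$ on isolated descending vertices.

***Blocks and stacks*** — A *block* is a set $B$ such that $B^+$ and $B^-$ are non-empty and completely joined in $G$. A *stack* of $R$ is a partition of $R$ into blocks that can be numbered $B_1,\dots,B_k$ so that

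$$\Gamma_R(a)\subseteq B_1\cup\dots\cup B_i\qquad\text{for all } i \text{ and all }a\in B_i^+. \tag{1}$$

The numbering is not part of the stack, and the empty set has just the empty stack. For a stack $\pi$ of $R_0$, put

$$F_\pi=\{x\in K:\ x\text{ is constant on each block of }\pi\}.$$

***Caps*** — Let $R$ be non-empty and admissible. If $S$ is minimal under inclusion among the sets $\Gamma_R(a)$ with $a\in R^+$, then the block

$$S\cup\{a\in R^+:\Gamma_R(a)=S\}$$

is called a *cap* of $R$. Thus each of the sets $\Gamma_R(a)$ contains the descending part of a cap.

**Property 1.** *If $B$ is a cap of $R$, then $R\setminus B$ is admissible. The stacks of $R$ containing $B$ are exactly the partitions $\{B\}\cup\tau$, where $\tau$ is a stack of $R\setminus B$.*

Indeed, a descending vertex outside $B$ has no neighbour in $B$. An ascending vertex outside $B$ has a neighbour in $R\setminus B$, by minimality of $S$. Deleting a block preserves (1), and so does inserting the cap $B$ in first position.

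***Listing rule*** — The input is an admissible set $R$ and a family $\Phi$ of forbidden blocks. Initially $R=R_0$ and $\Phi=\emptyset$.

1. *Peel* $R$: repeatedly delete any cap of the remaining set that is not in $\Phi$. If this gets stuck at a non-empty set, return.
2. Output the deleted caps $B_1,\dots,B_k$, together with the blocks retained by enclosing calls.
3. For $i=1,\dots,k$, retain $B_1,\dots,B_{i-1}$ and recurse on $R_i=R\setminus(B_1\cup\dots\cup B_{i-1})$ with the family $\Phi\cup\{B_i\}$.

**Theorem 2.** *The map $\pi\mapsto F_\pi$ is a bijection from the stacks of $R_0$ to the faces of the Pareto front, and each $F_\pi$ is the polytope of a terminal diagram. The listing rule outputs every stack of $R_0$ exactly once, in total time $O(N^4N_P)$.*

Correctness is proved in Appendix B, and pseudo-code is given in Appendix C.

## 4. Complexity of the algorithm

The graph $G$ is computed by transitive closure in time $O(N^3)$. Each call either returns without recursing, or outputs a new face and makes at most $N$ calls. There are therefore at most $1+N\cdot N_P$ calls, and it suffices to carry out one peeling in time $O(N^3)$.

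For the remaining set $Q$, maintain the numbers

$$m(a,a')=|\Gamma_Q(a)\setminus\Gamma_Q(a')|,\qquad a,a'\in Q^+.$$

This costs $O(N^3)$ initially and $O(N^2)$ per deleted vertex. The zeros of $m$ record all inclusions between neighbourhoods. Hence the caps of $Q$, of which there are at most $N$, can be written down in time $O(N^2)$.

Store $\Phi$ as a binary trie of indicator vectors, inserting $B_i$ before the $i$-th recursive call and removing it afterwards. Each update or membership test costs $O(N)$. A peeling has at most $N$ rounds, so it costs $O(N^3)$. The total time is $O(N^4N_P)$.

## 5. Examples

The improved algorithm of Nghe et al. (2018, section 4.2) first treats extremal vertices that aim along a single unfrozen edge. Otherwise it branches at an extremal vertex, trying unsettled targets before trade-off vertices. Each branch freezes the edges contracted in the preceding branches. Every leaf is claimed to give a distinct face. The following examples concern this rule as published; we have not examined the accompanying software.

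### 5.1. A branch that stalls

Maximize $x_1,x_2$ and minimize $x_3,x_4$, subject to $x_i\le x_j$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. The front is the segment $x_1=x_2=x_3=x_4$, so $N_P=1$.

Every unsettled vertex aims at two others, so the rule must branch. By symmetry, its second branch merges $1$ with $4$ and freezes the edge between $1$ and $3$. Transitive reduction leaves the chain $\{2\}<\{1,4\}<\{3\}$, in which vertex $3$ aims only along the frozen edge. The branch cannot reach a terminal diagram. Contracting that edge regardless would repeat the only face.

### 5.2. A terminal diagram that is not a face

Discarding stalled branches is not enough. Consider

$$x_1\le x_2\ge x_3\le x_4\ge x_5\le x_6\ge x_7\le x_8,$$

with odd variables ascending and even variables descending. The rule first forms $\{1,2\}$ and $\{7,8\}$. It may then merge $4$ with $5$, merge $3$ with $\{4,5\}$, and merge $6$ with $\{3,4,5\}$. Each of these can be the first branch at its node, so no edge is frozen.

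The terminal partition is $12\,|\,3456\,|\,78$. Its polytope has dimension three, and lies inside the four-dimensional face given by the stack $12\,|\,34\,|\,56\,|\,78$.

## 6. Discussion and conclusion

The Pareto front depends only on which maximized variables lie below which minimized ones. Edge contractions give every variable a tight conflict, and this is why they produce the front. The faces are read from the same conflicts, as the stacks of $G$.

The polynomial cost per face comes from the fact that peeling never needs to backtrack, even when blocks are forbidden. This is a special feature of the problem: the analogous question of avoiding previously explored choices in a concurrent system is NP-complete (Nguyen et al., 2018). We have not considered the separate discussion of compressed representations for series-parallel orders in Nghe et al. (2018).

## Appendix A. Proof of the graph contraction algorithm

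We prove Theorem 1 in three steps, one for each inclusion in

$$Par(\Omega_{\mathcal H})\subseteq\bigcup_t\Omega_{\mathcal H_t}\subseteq L\subseteq Par(\Omega_{\mathcal H}).$$

We take the chosen vertex $V$ to be ascending. The descending case is symmetric.

**Step 1.** Let $x$ be optimal and lie in the polytope of a non-terminal diagram. If $x_V<x_W$ for every $W$ at which $V$ aims, then raising $x_V$ slightly gives a better feasible point. So $x$ lies in the polytope of a child. Descending from $\mathcal H$ in this way, we reach a terminal diagram whose polytope contains $x$.

**Step 2.** It suffices to check that *each variable in a settled vertex belongs to a conflict contained in that vertex*. This holds initially, since the indexes in an initial vertex are equivalent.

Every contraction produces a settled vertex, so unsettled vertices are initial ones. When $V$ is merged with $W$, their edge therefore provides $j\in W$ with $a\sqsubseteq j$ for all $a\in V$. If $j$ is descending, each $(a,j)$ is a conflict. Otherwise $j$ is an ascending variable, so $W$ is settled because $V$ is extremal. Then $W$ contains a conflict $(j,d)$, and each $(a,d)$ is a conflict. The variables of $W$ already have their conflicts if $W$ is settled. If $W$ is descending, each of them forms a conflict with any $a\in V$.

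**Step 3.** Let $x\in L$ and let $y\succeq x$ be feasible. For every conflict $(a,d)$ tight at $x$,

$$x_a\le y_a\le y_d\le x_d=x_a.$$

These conflicts include every variable, so $y=x$. ∎

## Appendix B. Proof of the improved algorithm

Steps 1 to 3 identify the faces, and Steps 4 and 5 justify the listing rule. We say that $x$ *covers* $R$ if every element of $R$ lies on an edge of $G$ that is tight at $x$ and has both ends in $R$.

**Step 1.** *The front is the set of $x\in K$ that cover $R_0$.*

By Theorem 1 the front is $L$. Let $x\in L$ and let $a$ be an ascending variable. Either $a$ lies on a tight edge of $G$, or $(a,N+1)$ is tight. In the second case $x_a=1$, and all edges at $a$, if there are any, are tight. Descending variables are symmetric. So $x$ lies in $K$ and covers $R_0$.

Conversely, let $x\in K$ cover $R_0$. Then $x_a\le x_d$ for all conflicts, and every variable belongs to a tight one. Given variables $i\sqsubseteq j$, take tight conflicts $(a,d)$ containing $i$ and $(a',d')$ containing $j$. Since $a\sqsubseteq i\sqsubseteq j\sqsubseteq d'$, we get $x_i=x_a\le x_{d'}=x_j$. So $x$ is feasible and lies in $L$.

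**Step 2.** *The front is the union of the $F_\pi$.*

Each point of $F_\pi$ covers $R_0$. For the converse, we show by induction on $|R|$ that a point $x\in K$ covering $R$ is constant on the blocks of some stack of $R$.

Let $R\neq\emptyset$, and let $M$ be the largest value of $x$ on $R$. Since $x$ covers $R$, some $a\in R^+$ has $x_a=M$. Take a cap $B$ with $B^-\subseteq\Gamma_R(a)$. Then $x=M$ on $B^-$. Also $x=M$ on $B^+$, as each of its vertices has a tight edge into $B^-$.

A vertex of $R\setminus B$ with a tight edge into $B$ is ascending and has value $M$. All its edges in $R$ are therefore tight, and one of them lies in $R\setminus B$ by Property 1. Thus $x$ covers $R\setminus B$. Apply the induction hypothesis and add $B$, using Property 1 again.

**Step 3.** *The $F_\pi$ are distinct, are exactly the faces, and are polytopes of terminal diagrams.*

Let $X$ be a non-empty convex subset of the front, and choose $x\in X$ with the fewest tight edges. For $y\in X$, an edge is tight at $(x+y)/2$ only if it is tight at both $x$ and $y$. By minimality, every edge tight at $x$ is tight at $y$. Hence any $F_\pi$ containing $x$ contains $X$.

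Number the blocks of a stack $\pi$ as in (1), and let $z\in F_\pi$ take the value $1-i/(k+1)$ on $B_i$. If $z\in F_\sigma$, then each block of $\sigma$ lies in a block of $\pi$. Two blocks of $\sigma$ cannot lie in the same block of $\pi$, since an ascending vertex of the earlier one would have a neighbour in the later one. So $\sigma=\pi$. Thus no $F_\pi$ lies in an $F_\sigma$ with $\sigma\ne\pi$, and these convex sets are exactly the faces.

By Theorem 1, $z$ lies in some $\Omega_{\mathcal H_t}$. This polytope is cut out of $\Omega_{\mathcal H}$ by equations $x_i=x_j$ with $0\le i,j\le N+1$. Any such equation that holds at $z$ holds throughout $F_\pi$. So $F_\pi\subseteq\Omega_{\mathcal H_t}$, and maximality gives equality.

**Step 4.** *Let $R$ be admissible, and let every member of $\Phi$ be a cap of some admissible superset of $R$. If $R$ has a stack with no block in $\Phi$, then every peeling finds such a stack.*

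A peeling that exhausts $R$ gives such a stack, by Property 1. Suppose instead that it gets stuck at $Q\ne\emptyset$. Then $Q$ is admissible, all its caps are in $\Phi$, and no deleted ascending vertex has a neighbour in $Q$. Take any stack of $R$, numbered as in (1), and let $B$ be its first block meeting $Q^-$. We show that $B\in\Phi$.

Put $S=B^-\cap Q$. Every $a\in B^+$ has a neighbour in $Q$, and so lies in $Q$. By (1) and the choice of $B$,

$$\Gamma_Q(a)=S\qquad\text{for all }a\in B^+. \tag{2}$$

Hence $Q$ has a cap $C$ with $C^-\subseteq S$. Since $C\in\Phi$, it is also a cap of a superset of $R$. So every $c\in C^+$ satisfies $\Gamma_R(c)\subseteq C^-\subseteq B^-$. But $c$ has a neighbour in its own block of the stack, and that block must therefore be $B$. This gives $C^+\subseteq B^+$ and

$$B^-\subseteq\Gamma_R(c)\subseteq C^-\subseteq S\subseteq B^-.$$

Thus $B^-=C^-=S$. By (2) and the definition of a cap, $B^+\subseteq C^+$. Hence $B=C\in\Phi$.

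**Step 5.** *Apart from the retained blocks, a call on $(R,\Phi)$ outputs exactly the stacks of $R$ that avoid $\Phi$, once each.*

Every call satisfies the assumptions on $R$ and $\Phi$ in Step 4, because $R_i$ is admissible and $B_i$ is one of its caps. We use induction on the number of stacks of $R$ avoiding $\Phi$. If there are none, the peeling gets stuck and nothing is output.

Otherwise, by Step 4, the call outputs one of them, $\pi=\{B_1,\dots,B_k\}$. Every other one omits some $B_i$, and we classify them by the least such $i$. By repeated use of Property 1, class $i$ consists exactly of the partitions $\{B_1,\dots,B_{i-1}\}\cup\tau$, where $\tau$ is a stack of $R_i$ avoiding $\Phi\cup\{B_i\}$. This class excludes $\pi$, so the induction hypothesis applies, and the $i$-th recursive call lists it without repetition.

Taking $(R,\Phi)=(R_0,\emptyset)$ and using the count of section 4 completes the proof of Theorem 2. ∎

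## Appendix C. Pseudo-code

The initial call is LIST$(R_0,\emptyset,\emptyset)$.

```
function LIST(R, Φ, ρ)
input:  admissible set R, forbidden blocks Φ, retained blocks ρ
output: ρ ∪ π for every stack π of R avoiding Φ

 1: Q ← R;  k ← 0
 2: while Q is not empty do
 3:     if every cap of Q is in Φ then return
 4:     k ← k + 1;  R[k] ← Q
 5:     B[k] ← any cap of Q not in Φ
 6:     Q ← Q \ B[k]
 7: end while
 8: output ρ ∪ {B[1], ..., B[k]}
 9: for i = 1, ..., k do
10:     LIST(R[i], Φ ∪ {B[i]}, ρ ∪ {B[1], ..., B[i-1]})
11: end for
```

## References

Develin, M., Sturmfels, B., 2004. Tropical convexity. *Documenta Mathematica* 9, 1–27. arXiv:math/0308254.

Geissinger, L., 1981. The face structure of a poset polytope. In: *Proceedings of the Third Caribbean Conference on Combinatorics and Computing*.

Godefroid, P., 1996. *Partial-Order Methods for the Verification of Concurrent Systems*. Lecture Notes in Computer Science 1032, Springer.

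Kogenaru, M., Nghe, P., Poelwijk, F.J., Tans, S.J., 2020. Predicting evolutionary constraints by identifying conflicting demands in regulatory networks. *Cell Systems* 10, 526–534.

Lawler, E.L., 1972. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18, 401–405.

Murty, K.G., 1968. An algorithm for ranking all the assignments in order of increasing cost. *Operations Research* 16, 682–687.

Nghe, P., Mulder, B.M., Tans, S.J., 2018. A graph-based algorithm for the multi-objective optimization of gene regulatory networks. *European Journal of Operational Research* 270, 784–793. arXiv:1607.00886.

Nguyen, H.T.T., Rodríguez, C., Sousa, M., Coti, C., Petrucci, L., 2018. Quasi-optimal partial order reduction. In: *Computer Aided Verification (CAV 2018)*. arXiv:1802.03950.

Stanley, R.P., 1986. Two poset polytopes. *Discrete & Computational Geometry* 1, 9–23.
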